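# InfoNCE Learns the Score of a Latent Treatment: Instrumental Variable Regression via Moment Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning can recover a latent treatment from a nonlinear observation and an instrument, provided that the confounder is Gaussian. We ask what it learns otherwise. With a Gaussian instrument, bilinear InfoNCE returns the *score* of the treatment, and a control function built on this embedding can fit the outcome perfectly while reporting the wrong causal effect. We show that the embedding is lossless exactly when the treatment is log-concave. In that case its marginal law alone determines the map back to the treatment, through the moment measure problem of convex geometry. Our main result is that this correction is stable. Up to universal constants and a term linear in the embedding error, it does as well as a transport oracle that knows the law of the confounder. For strongly log-concave treatments, the squared errors in the treatment and in the causal effect are linear in the excess InfoNCE loss, with no dependence on the dimension. The proof gives a dimension-free Lipschitz estimate for the moment measure problem at strongly log-concave measures, where earlier estimates are of Hölder type.

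## 1 Introduction

Instrumental variable (IV) regression estimates the effect of a treatment $Z$ on an outcome $Y$ when a hidden variable influences both. If the instrument $A$ acts additively, $Z=M_0A+V$, then adjusting for the residual $V$ removes the confounding. This is the *control function* method [Newey et al., 1999]. It depends on the coordinates of the treatment, because a nonlinear reparametrization of $Z$ destroys additivity.

Those coordinates must be learned when only a nonlinear image $X$ of $Z$ is observed. Building on nonlinear ICA [Hyvärinen et al., 2019, Khemakhem et al., 2020], Anonymous [2025] propose InfoIV. One variant trains an encoder with a reconstruction loss and a bilinear InfoNCE loss [van den Oord et al., 2018], and provably recovers $Z$ up to an affine map when $V$ is Gaussian. The proof needs the critic to represent the true density ratio. This generally fails for other confounders, and the analyst never sees $V$.

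We ask *what the encoder learns when the confounder is not Gaussian, and whether the treatment can still be read from it*. We keep the Gaussian instrument of InfoIV and leave the law of $V$ unknown. The encoder then learns the score of $Z$. The law of a score is called a *moment measure*, and it determines a log-concave density up to translation [Cordero-Erausquin and Klartag, 2015]. We use this link to show that the distortion can be undone whenever the optimal embedding permits reconstruction.

A trained encoder is never exactly optimal, so most of the work goes into stability. We prove that the correction tolerates an arbitrary small $L^2$ error in the embedding, and we carry this bound through to the causal effect.

## 2 Recovering Latent Treatments under Unknown Confounding

### 2.1 Data Generating Process

We use the model of Anonymous [2025]:

$$Z:=MA+V,\qquad X:=g_0(Z),\qquad Y:=f_0(Z)+l(V)+\varepsilon. \tag{1}$$

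Only $(A,X,Y)$ is observed. The treatment lies in $\mathbb R^d$, and $g_0:\mathbb R^d\to\mathbb R^{d_X}$ is continuous and injective. The instrument is $A\sim\mathcal N(0,I_{d_A})$. The confounder $V$ is independent of $A$, centered and square integrable. It need not have a density. The outcome is square integrable, as is $\varepsilon$, and $\mathbb E[\varepsilon|A,V]=0$.

The unknown matrix $M$ has rank $d$. We choose latent coordinates with $MM^\top=I$, so that $U:=MA$ is standard Gaussian and a stronger instrument corresponds to a smaller $V$.

We write $|\cdot|$ for the Euclidean norm and $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$. The treatment has a smooth positive density $e^{-\psi}$, and its *score* is

$$S:=\nabla\psi(Z).$$

The treatment is *log-concave* if $\psi$ is convex, and *$\alpha$-strongly log-concave* if $\psi-\alpha|\cdot|^2/2$ is convex. Its Poincaré constant $C_P$ is the best constant in $\operatorname{Var}F(Z)\le C_P\,\mathbb E|\nabla F(Z)|^2$. This constant is finite in the first case and at most $1/\alpha$ in the second.

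### 2.2 Identifiability of Latent Treatments

Consider an encoder $\phi$ with $\phi(X)\in L^2(\mathbb R^d)$ and the critic $\phi(x)^\top Wa$. Absorbing a linear map into $\phi$, we take $WW^\top=I$. We study InfoNCE in the limit of infinitely many negatives [Wang and Isola, 2020]:

$$\mathcal L(\phi,W)=-\mathbb E[\phi(X)^\top WA]+\mathbb E_X\log\mathbb E_{\tilde A}\exp\big(\phi(X)^\top W\tilde A\big),$$

where $\tilde A$ is an independent copy of $A$. The second term equals $\frac12\|\phi(X)\|^2$, so this limit can be used directly in training.

**Lemma 2.1.** *For every law of $V$,*

$$\mathcal L(\phi,W)-\inf\mathcal L=\tfrac12\|W^\top\phi(X)-M^\top S\|^2. \tag{2}$$

*The minimizers are $\phi(X)=OS$, $W=OM$ with $O$ orthogonal. They are affine in $Z$ if and only if $V$ is a (possibly degenerate) Gaussian.*

This follows from Tweedie's formula [Efron, 2011]. Inverting $\nabla\psi$ seems to require the unknown law of $V$, but the embedding itself supplies what is needed.

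Cordero-Erausquin and Klartag [2015, Theorem 2] prove the following. Let $\nu$ be a centered probability measure on $\mathbb R^d$ that is not supported on a hyperplane. Then there is an essentially continuous convex function $\chi$, unique up to translation, such that $\nabla\chi$ pushes $e^{-\chi}dz$ forward to $\nu$. Here *essentially continuous* means lower semicontinuous with an $\mathcal H^{d-1}$-null set of discontinuities. Finite convex functions qualify.

**Definition 2.2 (Moment read-out).** Given such a $\nu$, translate $\chi$ so that $\tilde Z\sim e^{-\chi}$ is centered, and set

$$\mathcal R_\nu(s):=\mathbb E[\tilde Z\mid\nabla\chi(\tilde Z)=s].$$

The Legendre transform of $\chi$ minimizes the convex functional $u\mapsto\int u\,d\nu-\log\int e^{-u^*}$. The read-out therefore comes from a convex program with no tuning parameter.

**Theorem 2.3.** *The following are equivalent:*

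1. *A continuous decoder on $\nabla\psi(\mathbb R^d)$ reconstructs $X$ from $S$ almost surely.*
2. *The map $\nabla\psi$ is injective.*
3. *The treatment $Z$ is log-concave.*

*If they hold and $\phi(X)=OS$ is an optimal embedding with law $\nu$, then $\mathcal R_\nu(\phi(X))=OZ$ almost surely.*

*Proof Sketch:* A function with a minimum and an injective gradient is convex. Conversely, $\psi$ is analytic, so convexity forces strict convexity. Uniqueness in the moment measure problem gives the last claim. See Appendix A.1.

Thus the two losses of InfoIV can be optimal simultaneously exactly when the treatment is log-concave. This holds for every log-concave confounder, such as a Laplace, logistic or uniform one. It also holds for every bounded confounder once the instrument is strong enough (Section 4).

In the remaining cases, one more moment of the instrument suffices.

**Proposition 2.4.** *Suppose that $V$ is not supported on a hyperplane. Use the quadratic critic $u(x)^\top a+\frac12a^\top Q(x)a$ with $Q(x)$ symmetric, and minimize the InfoNCE loss at each $x$. Then $Z$ is almost surely a function of $(u(X),Q(X))$. The law of this pair determines that function up to an orthogonal map.*

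### 2.3 Causal Effect Identifiability

The second phase of InfoIV regresses the embedding on $A$. It then regresses $Y$ additively on the embedding and the residual. Without the read-out, this can fail even for a linear outcome.

**Proposition 2.5.** *Let $V$ have a positive density, and let $f_0(z)=b^\top z$ and $l(v)=-b^\top v$. Put $J=\operatorname{Cov}S$. The control function method applied to $S$ fits $\mathbb E[Y|A,X]$ exactly and reports the effect $b^\top J^{-1}S$, up to a constant. Its error has variance*

$$b^\top\big(\operatorname{Cov}Z-J^{-1}\big)b,$$

*which vanishes for all $b$ if and only if $V$ is Gaussian.*

The error is precisely the gap in the Cramér–Rao inequality. In the correct coordinates, by contrast, a good fit forces a good estimate of the effect.

**Lemma 2.6.** *If $Z$ is log-concave, then all Lipschitz functions $F,G$ satisfy*

$$\operatorname{Var}F(Z)\le(1+C_P)\operatorname{Var}\big(F(Z)+G(V)\big).$$

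Both statements are proved in Appendix A.2.

**A note on related work:** The closest identifiability result is that of Saengkyongam et al. [2024]. They recover $Z$ from a conditional moment restriction, for any instrument whose support contains an open set. They require differentiable Lipschitz mixing functions and encoders, and a confounder with an analytic density and a zero-free characteristic function. We assume more about the instrument and need none of those conditions. We also obtain error bounds, which their restriction cannot provide at any polynomial rate (Section 4).

## 3 A Corrected Contrastive Learning Framework for IV

The corrected procedure has three steps.

1. Train $(\phi,W)$ on $\mathcal L$. Let $\bar\phi=\phi-\mathbb E\phi(X)$, and let $\nu$ be the law of $\bar\phi(X)$.
2. Set $\hat Z=\mathcal R_\nu(\bar\phi(X))$ and $\hat V=\hat Z-WA$.
3. Fit $\hat f,\hat l$ by minimizing $\mathbb E(Y-\hat f(\hat Z)-\hat l(\hat V))^2$.

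We compare it with an oracle that is told the law of $Z$ and matches the embedding to that law by optimal transport.

**Definition 3.1 (Oracle error).** Let $\omega(\delta)$ be the supremum of $\|Z^\circ-Z\|$ over all jointly distributed $(Z,S^\circ,Z^\circ)$ such that $\|S^\circ-S\|\le\delta$, the vector $Z^\circ$ has the law of $Z$, and $(S^\circ,Z^\circ)$ maximizes $\mathbb E[S^\circ\cdot Z^\circ]$ among couplings of their two laws.

**Theorem 3.2.** *There are universal constants $c,C>0$ with the following property. Let $Z$ be log-concave, and let $(\phi,W)$ have excess loss at most $\mathcal E$, where $0<\mathcal E\le c/C_P$. Put*

$$e:=C_P\sqrt{\mathcal E}+\omega\big(8\sqrt{\mathcal E}\big).$$

*Then the read-out is well defined, and the following hold.*

*(i) For some orthogonal $O$, we have $\|\hat Z-OZ\|+\|\hat V-OV\|\le Ce$.*

*(ii) Let $f_0,l$ be $\Lambda$-Lipschitz. Let $(\hat f,\hat l)$ be a $\Lambda$-Lipschitz pair whose risk in Step 3 is within $\eta$ of the best such pair. Then*

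$$\operatorname{Var}\big(\hat f(\hat Z)-f_0(Z)\big)\le C\,C_P\,(\Lambda^2e^2+\eta).$$

*(iii) We have $e\to0$ as $\mathcal E\to0$. If $Z$ is $\alpha$-strongly log-concave, then $e\le17\sqrt{\mathcal E}/\alpha$.*

The encoder need not be continuous or injective, and it may take finitely many values. The procedure does not need to know $\alpha$. Section 4 shows that no post-processing of the embedding can improve the rate $\sqrt{\mathcal E}/\alpha$.

The theorem rests on a statement that involves no instrument. Call a random vector *regular* if it is centered and has a log-concave density in $W^{1,1}(\mathbb R^d)$ with a square-integrable score.

**Theorem 3.3 (Close scores imply close vectors).** *There are universal constants $c,C>0$ with the following property. Let $Z,\tilde Z$ be regular random vectors with any joint law, and let $S,\tilde S$ be their scores. Let $C_P$ and $\omega$ refer to $Z$. If $\|\tilde S-S\|\le\delta$ with $0<\delta\le c/\sqrt{C_P}$, then*

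$$\|\tilde Z-Z\|\le\max\{C\,C_P\,\delta,\ 4\omega(4\delta)\}.$$

*If $Z$ is $\alpha$-strongly log-concave, the right side is at most $C\delta/\alpha$.*

*Proof Sketch:* Let $B$ be the Jacobian of the optimal transport map between the two laws. Two integrations by parts control $\Delta=\mathbb E\operatorname{tr}(B+B^{-1}-2I)$ through the score error. This $\Delta$ is the Dirichlet energy of the transport displacement in the Riemannian metric $B$. That weighted manifold has nonnegative curvature, which lets us bound its Poincaré constant by a multiple of $C_P(2+\Delta)$. The two estimates together bound the displacement. See Appendix A.3.

Coupling the scores optimally gives a result on the moment measure problem. Let $\rho,\tilde\rho$ be regular laws with moment measures $\mu,\nu$, and let $\rho$ be $\alpha$-strongly log-concave. In the quadratic Wasserstein distance,

$$\mathsf W_2(\mu,\nu)\le c\sqrt\alpha\quad\Longrightarrow\quad \mathsf W_2(\rho,\tilde\rho)\le\frac C\alpha\,\mathsf W_2(\mu,\nu). \tag{3}$$

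No smoothness is required of $\nu$. Appendix C compares (3) with earlier estimates.

*Remark 3.4 (Other instruments).* Let $A$ have any known density $q\in W^{1,1}$ with $\sigma:=-\nabla\log q\in L^2(q)$. Integration by parts gives $\mathbb E[\sigma(A)F(Z)]=M^\top\mathbb E\nabla F(Z)$ for test functions $F$. Hence $Z$ has a square-integrable score and $\mathbb E[\sigma(A)|X]=M^\top S$, an identity going back to Stam [1959]. The loss $\frac12\|W^\top\phi(X)-\sigma(A)\|^2$ therefore satisfies (2). For centered log-concave $Z$, the bound on $\hat Z$ in Theorem 3.2(i) holds for this loss, with the same proof.

## 4 Examples

Computations are given in Appendix B.

**Optimality of the rate.** Let $Z\sim\mathcal N(0,I/\alpha)$ with $0<\alpha<1$. For every small $\mathcal E$, there is an embedding with excess loss $\mathcal E$ from which no function predicts $Z$ with $L^2$ error below $\sqrt{2\mathcal E}/\alpha$. This includes functions trained on the true treatments.

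**A threshold in instrument strength.** If $|V|\le b<1$, then $Z$ is $(1-b^2)$-strongly log-concave, whatever the shape of $V$. Now let $d=1$ and let $V=\pm b$ with equal probabilities, so that $S=Z-b\tanh(bZ)$.

| Confounder size | Optimal embedding | Worst-case $L^2$ error of the read-out |
|---|---|---|
| $0<b<1$ | lossless, nonlinear | $O(\mathcal E^{1/2})$ |
| $b=1$ | lossless, flat at the origin | of order $\mathcal E^{3/14}$, which no read-out improves |
| $b>1$ | three-to-one on an open set | positive for every read-out, even at $\mathcal E=0$ |

A weak instrument can thus destroy information at the population level. Proposition 2.4 still applies in the last row.

**Conditional moment restrictions.** Let $A,V$ be scalar standard Gaussians and $X=Z=A+V$. The encoders $\phi_k(x)=x+\sin(kx)/(2k)$ are uniformly bi-Lipschitz, and

$$\mathbb E[\phi_k(X)|A]=A+e^{-k^2/2}\sin(kA)/(2k).$$

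They violate the linearity restriction of Saengkyongam et al. [2024] by at most $e^{-k^2/2}$. Yet their $L^2$ distance from the affine functions is of order $1/k$.

## 5 Discussion and Conclusion

Bilinear InfoNCE estimates the score of the latent treatment. It recovers the treatment under Gaussian confounding because the Gaussian score is linear. In general, the optimal embedding can be corrected from its own law whenever it is lossless, and the correction is stable.

Our guarantees concern population quantities and the infinite-negative loss. We do not analyze finite batches or report experiments. Proposition 2.4 gives identification without an error bound, so stable recovery of treatments that are not log-concave is left open.

# Appendix

## A Theory

### A.1 Identifiability Proofs

**Proof of Lemma 2.1.** Since $Z=U+V$,

$$\psi(z)=\tfrac12|z|^2-\log\mathbb E\,e^{z\cdot V-|V|^2/2}+\tfrac d2\log2\pi .$$

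The expectation is entire in $z$ and positive on $\mathbb R^d$, so $\psi$ is real analytic. By dominated convergence the density vanishes at infinity, so $\psi\to\infty$. Differentiating gives

$$\nabla\psi(z)=\mathbb E[U|Z=z],\qquad\nabla^2\psi(z)=I-\operatorname{Cov}(V|Z=z). \tag{4}$$

Hence $S\in L^2$, $\mathbb ES=0$ and $\mathbb E[ZS^\top]=\mathbb E[ZU^\top]=I$. It follows that $J=\operatorname{Cov}S$ is invertible and that

$$\operatorname{Cov}(Z-J^{-1}S)=\operatorname{Cov}Z-J^{-1}\succeq0. \tag{5}$$

The variables $X$ and $Z$ generate the same $\sigma$-field. The vector $A-M^\top U$ is centered and independent of $(U,V)$. Therefore

$$\mathbb E[A|X]=M^\top S,\qquad\operatorname{Cov}(A|X)=I-M^\top\nabla^2\psi(Z)M. \tag{6}$$

Consequently

$$\mathcal L=\tfrac12\|W^\top\phi(X)\|^2-\mathbb E[W^\top\phi(X)\cdot M^\top S]=\tfrac12\|W^\top\phi(X)-M^\top S\|^2-\tfrac12\|S\|^2 .$$

The first term on the right vanishes for $\phi(X)=S$ and $W=M$, which proves (2). Whenever it vanishes, $W$ and $M$ have the same row space, because $J$ is invertible. Then $W=OM$ with $O$ orthogonal, and $\phi(X)=OS$.

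Finally, $\nabla\psi$ is affine exactly when $Z$ is Gaussian. By Cramér's decomposition theorem, this happens exactly when $V$ is Gaussian. □

**Proof of Theorem 2.3.** We use Theorem 1 of Ball [1980]: a $C^1$ function on an open convex set is strictly convex if its gradient is locally injective and it has a locally supporting hyperplane at one point.

*1 ⇒ 2.* The composition of the decoder with $\nabla\psi$ equals $g_0$ almost everywhere, hence everywhere by continuity. Since $g_0$ is injective, so is $\nabla\psi$.

*2 ⇒ 1.* By invariance of domain, $(\nabla\psi)^{-1}$ is continuous. Use the decoder $g_0\circ(\nabla\psi)^{-1}$.

*2 ⇒ 3.* Since $\psi\to\infty$, it attains a minimum, where it has a supporting hyperplane. Ball's theorem applies.

*3 ⇒ 2.* If $\psi$ is convex but not strictly convex, it is affine on a segment. By analyticity it is affine on the whole line through that segment, contradicting $\psi\to\infty$. So $\psi$ is strictly convex and its gradient is injective.

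Under these conditions $\psi\circ O^\top$ is finite and convex. It is the potential of the centered vector $OZ$, whose score is $OS$. Uniqueness in the moment measure problem gives $\chi=\psi\circ O^\top$. Since $\nabla\chi$ is injective, $\mathcal R_\nu(OS)=OZ$. □

**Proof of Proposition 2.4.** The loss at $x$ is finite only if $Q(x)\prec I$. Up to a term independent of the critic, it is then the expected negative log-likelihood of $A$, given $X=x$, under the Gaussian with covariance $(I-Q)^{-1}$ and mean $(I-Q)^{-1}u$.

The conditional law of $V$ is equivalent to its marginal law. So $\operatorname{Cov}(A|X)$ is positive definite by (4) and (6), and the unique minimizer matches the two moments in (6). The support of $\mathbb E[A|X]$ spans the row space of $M$. Choosing an orthonormal basis of this space yields $j(Z):=(\nabla\psi(Z),\nabla^2\psi(Z))$, up to an orthogonal change of latent coordinates.

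Let $\tilde\psi$ and $\tilde j$ come from a second model, possibly the same one. We claim that there is a null set $N$ such that

$$z\notin N\ \text{ and }\ j(z)=\tilde j(\tilde z)\quad\Longrightarrow\quad\tilde\psi=\psi\ \text{ and }\ \tilde z=z. \tag{7}$$

For small $s$, the function $\psi(z)-s\cdot z$ has an interior minimum on a large ball. Thus the range of $\nabla\psi$ contains a neighborhood of $0$. By Sard's theorem, the analytic function $\det\nabla^2\psi$ is not identically zero. So $\Omega=\{\det\nabla^2\psi\ne0\}$ has full measure.

Cover $\{\det\nabla^2\tilde\psi\neq0\}$ by countably many open balls $B_k$ on which $\nabla\tilde\psi$ is a diffeomorphism. On each component $D$ of the open set $\Omega\cap(\nabla\psi)^{-1}(\nabla\tilde\psi(B_k))$, define the analytic map

$$\tau=(\nabla\tilde\psi|_{B_k})^{-1}\circ\nabla\psi .$$

The equation $\nabla^2\tilde\psi\circ\tau=\nabla^2\psi$ holds either on a null subset of $D$ or on all of $D$. Let $N$ be the union of $\Omega^c$ and these countably many null subsets.

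In the second case, the chain rule shows that $\tau$ has Jacobian $I$, so $\tau(z)=z+h$. By analyticity, $\nabla\tilde\psi(\cdot+h)=\nabla\psi$ on $\mathbb R^d$. Both densities are normalized and centered, so $h=0$ and $\tilde\psi=\psi$. Every pair on the left of (7) has $\tilde z=\tau(z)$ for a component of this second kind. This proves (7).

Taking $\tilde\psi=\psi$ shows that $j$ is injective outside $N$. If two models give the same law of $j(Z)$, then $j(Z)\in\tilde j(\mathbb R^d)$ almost surely. Now (7) gives $\tilde\psi=\psi$, so the inverse map is determined too. □

### A.2 Causal Effect Identifiability

**Proof of Proposition 2.5.** By (6), $\mathbb E[SA^\top]=JM$. The first-stage residual is therefore $S-JU$, and

$$\mathbb E[Y|A,X]=b^\top U=b^\top J^{-1}S-b^\top J^{-1}(S-JU).$$

This is an exact additive fit.

For uniqueness, suppose that $F(S)+G(S-JU)=0$ almost surely. The pair $(Z,U)$ has a positive density. So for almost every $z$, the function $u\mapsto G(\nabla\psi(z)-Ju)$ is almost everywhere constant. Hence $G$ is almost everywhere constant, and $F(S)$ is almost surely constant.

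The variance formula is (5). It vanishes for all $b$ exactly when $Z=J^{-1}S$, and Lemma 2.1 finishes the proof. □

**Proof of Lemma 2.6.** We bound a maximal correlation through a Poincaré inequality, as in Klartag and Ordentlich [2025]. Put $\Gamma(z)=\mathbb E[G(V)|Z=z]$. Differentiation gives

$$\nabla\Gamma(z)=\operatorname{Cov}(V,G(V)\mid Z=z).$$

By (4) and convexity, $\operatorname{Cov}(V|Z)\preceq I$. Cauchy–Schwarz then gives $|\nabla\Gamma(z)|^2\le\operatorname{Var}(G(V)|Z=z)$. By the Poincaré inequality,

$$\operatorname{Var}\Gamma(Z)\le C_P\big(\operatorname{Var}G(V)-\operatorname{Var}\Gamma(Z)\big).$$

Thus $\operatorname{Var}\Gamma(Z)\le\theta^2\operatorname{Var}G(V)$ with $\theta^2=C_P/(1+C_P)$. Let $s_F,s_G$ be the standard deviations of $F(Z),G(V)$. Since $\operatorname{Cov}(F(Z),G(V))=\operatorname{Cov}(F(Z),\Gamma(Z))$,

$$\operatorname{Var}(F(Z)+G(V))\ge s_F^2-2\theta s_Fs_G+s_G^2\ge(1-\theta^2)s_F^2 .\qquad\square$$

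### A.3 Latent Estimation

#### A.3.1 The oracle error

Let $Z$ be regular. For any $Z'$ with the same law, put

$$\mathcal D(Z'):=\mathbb E[S\cdot(Z-Z')]=\mathbb E\big[\psi(Z')-\psi(Z)-\nabla\psi(Z)\cdot(Z'-Z)\big]\ge0 .$$

**Lemma A.1.** *Let $\delta>0$.*

*(a) Every $Z^\circ$ in Definition 3.1 satisfies $\mathcal D(Z^\circ)\le\delta\|Z^\circ-Z\|$.*

*(b) If $\mathcal D(Z')\le\delta\|Z'-Z\|$, then $\|Z'-Z\|\le2\omega(2\delta)$.*

*(c) If $\psi$ is strictly convex, then $\omega(\delta)\to0$ as $\delta\to0$. If $Z$ is $\alpha$-strongly log-concave, then $\omega(\delta)\le2\delta/\alpha$.*

*Proof.* (a) Optimality gives $\mathbb E[S^\circ\cdot(Z-Z^\circ)]\le0$. So $\mathcal D(Z^\circ)\le\mathbb E[(S-S^\circ)\cdot(Z-Z^\circ)]$, and Cauchy–Schwarz applies.

(b) Assume $r=\|Z'-Z\|>0$. Set $S^\circ=S+(2\delta/r)(Z'-Z)$, so that $\|S^\circ-S\|=2\delta$. On an extended probability space, let $Z^\circ$ have the law of $Z$ and be optimally coupled to $S^\circ$. Using first $\mathcal D(Z^\circ)\ge0$ and then optimality,

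$$2\delta\|Z^\circ-Z\|\ge\mathbb E[S^\circ\cdot(Z^\circ-Z)]\ge\mathbb E[S^\circ\cdot(Z'-Z)]=2\delta r-\mathcal D(Z')\ge\delta r .$$

(c) Strong convexity gives $\mathcal D(Z^\circ)\ge\frac\alpha2\|Z^\circ-Z\|^2$, and (a) yields the second claim.

For the first claim, take $\delta_n\to0$ and admissible vectors $Z_n^\circ$. The laws of $(Z,S,Z_n^\circ)$ have fixed marginals, so every subsequence has a further subsequence converging in $\mathsf W_2$. By (a), the limit satisfies $\mathcal D(Z^\circ)=0$. Strict convexity gives $Z^\circ=Z$. Hence $\|Z_n^\circ-Z\|\to0$. □

#### A.3.2 Stability of the score

Call a potential *tame* if it is smooth on $\mathbb R^d$ and its Hessian lies between two positive multiples of the identity. We use three published results.

- **Regularity** [Caffarelli, 1992, 2000]. The optimal transport map $T$ between densities with tame potentials is a smooth bi-Lipschitz diffeomorphism. Its Jacobian $B$ is symmetric and positive definite.
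- **Curvature** [Kolesnikov, 2014; see also Klartag and Kolesnikov, 2015]. For this map, $\mathbb R^d$ with the Riemannian metric $B$ and the source measure has nonnegative Bakry–Émery Ricci tensor.
- **Concentration implies a spectral gap** [Milman, 2009, Theorem 1.5]. Let a complete, connected, oriented Riemannian manifold carry a smooth positive probability density with nonnegative Bakry–Émery Ricci tensor. Its Poincaré constant is at most $K_0\sup_F(\mathbb E|F-\mathbb EF|)^2$, where $F$ ranges over 1-Lipschitz functions and $K_0\geq1$ is universal.

**Lemma A.2.** *Let $Z,\tilde Z$ be regular with $\|S-\tilde S\|\le\delta$, and put $K=K_0^2$. On an extended probability space there are a vector $Z'$ with the law of $Z$ and a number $\Delta\ge0$ such that $w:=\|\tilde Z-Z'\|$ and $r:=\|Z'-Z\|$ satisfy*

$$\Delta+\mathcal D(Z')\le\delta(w+r), \tag{8}$$

$$w^2\le K\,C_P\,\Delta(2+\Delta). \tag{9}$$

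*Proof.* **Step 1: an identity for tame potentials.** Suppose both potentials are tame. Let $T$ be the optimal transport map from the law of $Z$ to that of $\tilde Z$. Set

$$Z'=T^{-1}(\tilde Z),\qquad\Delta=\mathbb E\operatorname{tr}\big(B+B^{-1}-2I\big)(Z)\ge0 .$$

Since $Z'$ has the law of $Z$, we have $w=\|T(Z)-Z\|$. Integrating by parts against each of the two densities gives

$$\mathbb E[S\cdot(T(Z)-Z)]=\mathbb E\operatorname{tr}(B-I)(Z),\qquad\mathbb E[\tilde S\cdot(Z'-\tilde Z)]=\mathbb E\operatorname{tr}(B^{-1}-I)(Z).$$

Adding these and rearranging yields

$$\Delta+\mathcal D(Z')+\mathbb E\big[\tilde S\cdot(\tilde Z-T(Z))\big]=\mathbb E\big[(S-\tilde S)\cdot(T(Z)-Z')\big].$$

The third term on the left is nonnegative, because $T(Z)$ has the law of $\tilde Z$ and the potential of $\tilde Z$ is convex. The right side is at most $\delta(w+r)$. This proves (8).

**Step 2: a Poincaré inequality in the transport metric.** The metric $B$ is uniformly equivalent to the Euclidean metric, so it is complete. Let $F$ be 1-Lipschitz for $B$. Then $\nabla F^\top B^{-1}\nabla F\le1$ almost everywhere, so

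$$|\nabla F|^2\le\lambda_{\max}(B)\le2+\operatorname{tr}(B+B^{-1}-2I).$$

The second inequality holds because every eigenvalue satisfies $\lambda+\lambda^{-1}-2\ge\max(0,\lambda-2)$.

The Euclidean Poincaré inequality now gives $\operatorname{Var}F(Z)\le C_P(2+\Delta)$. By the curvature result and Milman's theorem, every Lipschitz $h$ satisfies

$$\operatorname{Var}h(Z)\le K_0C_P(2+\Delta)\,\mathbb E\big[(\nabla h^\top B^{-1}\nabla h)(Z)\big].$$

Apply this to each coordinate of $T(z)-z$. These coordinates have mean zero, since both laws are centered. Their variances sum to $w^2$, and their energies sum to

$$\mathbb E\operatorname{tr}\big((B-I)B^{-1}(B-I)\big)(Z)=\Delta .$$

This proves (9) for tame potentials, with $K_0$ in place of $K$.

**Step 3: approximation.** We show that every regular pair $(Z,S)$ is an $L^2$ limit of centered pairs with tame potentials.

First set $Z_t=Z+\sqrt t\,\xi$, with $\xi$ an independent standard Gaussian. Its potential is smooth, and convex by Prékopa's theorem. Its Hessian is at most $I/t$, by (4) after rescaling. Since the density of $Z$ is in $W^{1,1}$, the score of $Z_t$ is $S_t=\mathbb E[S|Z_t]$. For bounded Lipschitz $h$,

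$$\|S-S_t\|\le\|S-h(Z_t)\|\longrightarrow\|S-h(Z)\|\qquad(t\to0).$$

The limit can be made arbitrarily small, so $S_t\to S$ in $L^2$.

It remains to treat a smooth convex $\psi$ with Lipschitz gradient. The laws proportional to $e^{-\psi-t|z|^2/2}$ have tame potentials and converge to the law of $Z$ in $\mathsf W_2$. Realize them as vectors $Z_t\to Z$ in $L^2$. Their scores $\nabla\psi(Z_t)+tZ_t$ converge to $S$. Centering does not change the scores and preserves the convergence.

**Step 4: passage to the limit.** Approximate both pairs in this way, on one extended space, by $(Z_n,S_n)$ and $(\tilde Z_n,\tilde S_n)$. Milman's theorem in Euclidean space gives

$$C_P(Z_n)\le K_0\big(\sqrt{C_P}+2\|Z_n-Z\|\big)^2 .$$

Steps 1 and 2 provide $Z_n'$ and $\Delta_n$. Since $Z_n'$ has the law of $Z_n$, the variables $|Z_n'|^2$ are uniformly integrable. By (8), the numbers $\Delta_n$ are bounded.

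Along a subsequence, $\Delta_n$ converges and the law of $(Z,S,\tilde Z,\tilde S,Z_n')$ converges in $\mathsf W_2$. The quantities $w^2$, $r^2$ and $\mathcal D$ are second moments, so they converge as well. The limit satisfies (8) and (9) with $K=K_0^2$. □

**Proof of Theorem 3.3.** Assume $\delta^2\le1/(8KC_P)$ and apply Lemma A.2. Note that $\|\tilde Z-Z\|\le w+r$.

If $r\le w$, then (8) gives $\Delta\le2\delta w$. Substituting into (9),

$$w^2\le4KC_P\delta w+4KC_P\delta^2w^2\le4KC_P\delta w+\tfrac12w^2 .$$

Hence $w+r\le2w\le16KC_P\delta$.

If $r>w$, then (8) gives $\mathcal D(Z')\le2\delta r$. By Lemma A.1(b), $w+r\le2r\le4\omega(4\delta)$.

The last claim follows from Lemma A.1(c) and $C_P\le1/\alpha$. □

*Remark A.3.* In both cases $w+r$ stays bounded as $\delta\to0$, because $r\le2\|Z\|$. So (8) and (9) give $\mathsf W_2(\rho,\tilde\rho)=O(\mathsf W_2(\mu,\nu)^{1/2})$ at every regular law $\rho$, without strong log-concavity.

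#### A.3.3 From the InfoNCE loss to the causal effect

**Proof of Theorem 3.2.** We have $I\preceq\operatorname{Cov}Z\preceq C_PI$. Hence $C_P\ge1$, and (5) gives $J\succeq I/C_P$.

(i) Take a polar decomposition $WM^\top=O\Sigma$, with $O$ orthogonal and $0\preceq\Sigma\preceq I$. Splitting (2) along the row space of $W$ and its orthogonal complement gives

$$2\mathcal E\ge a_1^2+a_2^2,\qquad a_1=\|\phi(X)-O\Sigma S\|,\qquad a_2^2=\mathbb E[S^\top(I-\Sigma^2)S].$$

Since $(I-\Sigma)^2\preceq I-\Sigma^2$ and $\mathbb ES=0$,

$$\|\bar\phi(X)-OS\|\le\|\phi(X)-OS\|\le a_1+a_2\le2\sqrt{\mathcal E}. \tag{10}$$

Moreover,

$$\|(W-OM)A\|^2=2\operatorname{tr}(I-\Sigma)\le2\operatorname{tr}(I-\Sigma^2)\le2C_Pa_2^2\le4C_P\mathcal E. \tag{11}$$

For every unit vector $v$, (10) gives $\|v\cdot\bar\phi(X)\|\ge C_P^{-1/2}-2\sqrt{\mathcal E}>0$ when $c<1/4$. So $\nu$ is not supported on a hyperplane, and the read-out is defined.

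Let $\chi$ be as in Definition 2.2. Given $(A,V)$, draw $\tilde Z$ from the density $e^{-\chi}$ conditioned on $\nabla\chi(\tilde Z)=\bar\phi(X)$. Then $\tilde Z$ has density $e^{-\chi}$ and score $\bar\phi(X)$, and $\hat Z=\mathbb E[\tilde Z|A,V]$. This density is in $W^{1,1}$ by Lemmas 3 and 4 of Cordero-Erausquin and Klartag [2015], so $\tilde Z$ is regular.

Apply Theorem 3.3 to $OZ$ and $\tilde Z$ with $\delta=2\sqrt{\mathcal E}$. Orthogonal maps change neither $C_P$ nor $\omega$. By Jensen's inequality,

$$\|\hat Z-OZ\|\le\|\tilde Z-OZ\|\le Ce .$$

Finally, $\hat V-OV=(\hat Z-OZ)-(W-OM)A$. Together with (11) and $C_P\ge1$, this proves (i).

(ii) Write $e_1=\|\hat Z-OZ\|+\|\hat V-OV\|$ and $m=f_0(Z)+l(V)$. Both $\hat Z$ and $\hat V$ are functions of $(A,V)$. So the risk in Step 3 equals

$$\mathbb E\varepsilon^2+\|m-\hat f(\hat Z)-\hat l(\hat V)\|^2 .$$

Comparison with the pair $(f_0\circ O^\top,\,l\circ O^\top)$ gives

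$$\|m-\hat f(\hat Z)-\hat l(\hat V)\|\le\Lambda e_1+\sqrt\eta .$$

Put $F=\hat f\circ O-f_0$ and $G=\hat l\circ O-l$. By the Lipschitz property, $\|F(Z)+G(V)\|\le2\Lambda e_1+\sqrt\eta$. Lemma 2.6 then yields

$$\operatorname{Var}\big(\hat f(\hat Z)-f_0(Z)\big)^{1/2}\le\Lambda e_1+\sqrt{1+C_P}\,\big(2\Lambda e_1+\sqrt\eta\big).$$

Combining this with (i) proves (ii).

(iii) The proof of Theorem 2.3 shows that $\psi$ is strictly convex. Apply Lemma A.1(c), and use $C_P\le1/\alpha$ for the last claim. □

## B Examples

**Gaussian treatment.** Here $S=\alpha Z$. Take $W=M$, and obtain $\phi(X)$ from $S$ by setting the first coordinate to zero when $|Z_1|\le t$. By symmetry, $\mathbb E[Z|\phi(X)]=\phi(X)/\alpha$. The best predictor of $Z$ therefore has error $\|S-\phi(X)\|/\alpha=\sqrt{2\mathcal E}/\alpha$. Varying $t$ gives every small $\mathcal E$.

**Bounded confounder.** If $|V|\le b$, then (4) gives $\nabla^2\psi\succeq(1-b^2)I$. For $V=\pm b$, we have $\psi''(z)=1-b^2\operatorname{sech}^2(bz)$. When $b>1$, the score increases, decreases and increases again. All values near zero then have three preimages, each with positive conditional probability.

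**The critical case $b=1$.** Now $\psi''=\tanh^2$. Given $z,z'$, put $m=\max(|z|,|z'|)$ and $z_s=z+s(z'-z)$. We have $|z_s|\ge m/4$ on a subset of $[0,1]$ of length at least $1/3$. Therefore

$$\psi(z')-\psi(z)-\psi'(z)(z'-z)=(z'-z)^2\int_0^1(1-s)\tanh^2(z_s)\,ds\ \ge\ c\min(1,m^2)(z'-z)^2 .$$

Let $Z^\circ$ be admissible for $\omega(\delta)$, put $r=\|Z^\circ-Z\|$, and fix $0<t\le1$. Split according to whether $\max(|Z|,|Z^\circ|)\le t$. Lemma A.1(a) gives

$$r^2\le4t^2\,\mathbb P(|Z|\le t)+Ct^{-2}\delta r,\qquad\text{so}\qquad r\le C'(t^{3/2}+\delta t^{-2}).$$

Choosing $t=\delta^{2/7}$ shows that $\omega(\delta)=O(\delta^{3/7})$. Theorem 3.2 then gives an error of $O(\mathcal E^{3/14})$.

For the lower bound, take $W=M$ and $\phi(X)=S\,\mathbf 1\{|Z|>t\}$. Since $z-\tanh z\sim z^3/3$, the excess loss is of order $t^7$. The best predictor of $Z$ has squared error $\mathbb E[Z^2\mathbf 1\{|Z|\le t\}]$, which is of order $t^3$. Its $L^2$ error is thus of order $\mathcal E^{3/14}$.

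## C Related Work

Affine identifiability with an auxiliary variable usually rests on a conditional exponential family [Hyvärinen et al., 2019, Khemakhem et al., 2020]. For additive latent shifts, Anonymous [2025] and von Kügelgen et al. [2025] assume Gaussian noise. Mikulasch and Zenke [2026] bound an affine recovery error by a gap in a self-supervised objective, for Gaussian signals. Theorem 3.2 gives such a bound for a misspecified critic and an unknown noise law.

Existence and uniqueness for the moment measure problem are due to Cordero-Erausquin and Klartag [2015], and Santambrogio [2016] gave a transport formulation. The quantitative estimates closest to (3) are the following.

- Delalande and Farinelli [2025] obtain exponent $1/2$ in $\mathsf W_2$ for a regularized problem.
- Machado and Ramos [2025] obtain exponents below $1/6$ in $\mathsf W_2$ for the original problem, and exponent $1/2$ in $L^1$ on compact domains.
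- Bonnet and Rubinstein [2026] obtain exponent $1/2$ in $L^1$, up to a logarithm.

These estimates have dimension-dependent constants and hold uniformly over classes of measures. Ours are local. They give exponent $1/2$ in $\mathsf W_2$ at every regular law, and exponent $1$ with a dimension-free constant at strongly log-concave laws. Theorem 3.3 also controls the random vectors under the given coupling. The control function step needs this, because it uses the treatment of each individual unit.

The integration by parts in Lemma A.2 follows the transport arguments of Cordero-Erausquin and Klartag. The geometry of the transport metric is due to Kolesnikov [2014] and Klartag and Kolesnikov [2015]. Kolesnikov and Kosov [2018], who study stability relative to the Gaussian, also combine Milman's theorem with an averaged operator norm. In our argument that norm is controlled by the same energy $\Delta$ that the score error controls, which is what removes the dimension from the bound.
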